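# Which Solution Does Stochastic Gradient Descent Select for an Incomplete Tensor Linear System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent started at zero finds the minimum-norm solution of a consistent linear system. Ma, Needell and Xue recently introduced a variant, mSGDT, for t-product systems with missing data. Their residual bound does not require the solution to be unique, and we ask which solution the method selects. When the null space is large, the usual preference is reversed: the iterates concentrate on solutions of nearly the *largest* norm that the constraint ball allows. Without the constraint, the sign of a Lyapunov exponent decides between escape to infinity, at a rate that we determine, and convergence in law to a random solution with infinite mean. For nullity one, that law is Cauchy. The same mechanism gives a counterexample to two published fixed-step guarantees for the matrix case.

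**Keywords:** t-product, missing data, stochastic gradient descent, implicit bias, Lyapunov exponent

## 1 Introduction

Linear systems built from data often have many solutions. There may be fewer measurements than unknowns, or the columns may be collinear. For multiway data, low rank is often the reason for using tensors at all. In these cases the solver decides which answer is returned. For stochastic gradient descent (SGD) the decision is simple: every step lies in the row space, so a run started at zero can only approach the solution of minimum norm.

Several methods adapt SGD to missing coefficients by correcting each step so that it is unbiased. For matrices, [2] treats independently missing entries, [3] adds averaging, and [4] treats missing blocks. Ma, Needell and Xue [1] give such a method, mSGDT, for the t-product [5] under three missing data models.

Theorem 1 of [1] shows that the expected residual tends to zero, with no assumption on the rank. In this paper, we ask where the iterates themselves go. To our knowledge, this has not been studied for any of these methods, even for matrices.

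We make the following contributions.

1. We show that mSGDT on a ball concentrates near the solutions of maximum norm when an explicit *effective nullity* is large. This covers underdetermined Gaussian systems under all three models.
2. We find the long-run behavior of the unprojected method, from every starting point, whenever a certain Lyapunov exponent is nonzero. For tensors of signs, the critical nullity is two at complex frequencies and three at real ones.
3. We show that the fixed-step bounds in [2] and [3] fail for nearly singular matrices.

**Organization.** The remainder of this section fixes notation. Section 2 reviews related work and states the results, Section 3 proves them, and Section 4 works out two examples. Technical lemmas are in the Appendix.

### 1.1 Background on Tensors

**Notation.** Calligraphic letters denote real third-order tensors. The $i$th row slice of $\mathcal A$ is $\mathcal A_{i::}$, and its frontal slices are $\mathbf A_0,\dots,\mathbf A_{n-1}$. The norm $\|\cdot\|$ is Euclidean for tensors and vectors and is the operator norm for matrices. Positive constants $c,K$ may change from line to line. They never depend on the iteration number or on a constant step size.

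**Definition 1 (Fourier slices).** For $0\le k<n$, let $\widehat A_k=\sum_j e^{-2\pi\mathrm i kj/n}\mathbf A_j$. The t-product $\mathcal A*\mathcal X$ has Fourier slices $\widehat A_k\widehat X_k$, the transpose $\mathcal A^T$ has Fourier slices $\widehat A_k^*$, and $\|\mathcal X\|^2=\frac1n\sum_k\|\widehat X_k\|_F^2$. We call the frequency $k$ *real* if $n$ divides $2k$, and *complex* otherwise.

**Definition 2 (Nullity).** Let $N_k=\dim\ker\widehat A_k$, and let $P_k$ be the orthogonal projection onto this kernel. Applying $P_k$ to each Fourier slice defines the orthogonal projection $P$ onto $\{\mathcal Z:\mathcal A*\mathcal Z=0\}$. We write $P^\perp=I-P$.

### 1.2 Rank-Deficient Systems with Missing Data

Let $\mathcal A\in\mathbb R^{m\times\ell\times n}$ and $\mathcal B\in\mathbb R^{m\times q\times n}$. Suppose that $\mathcal A*\mathcal X=\mathcal B$ is consistent, with minimum-norm solution $\mathcal X_\dagger$. Throughout, we decompose
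$$\mathcal X=\mathcal X_\dagger+\mathcal Y+\mathcal Z,\qquad \mathcal Z=P\mathcal X .$$
Let $\Sigma$ be the operator $\mathcal X\mapsto\frac1m\mathcal A^T*\mathcal A*\mathcal X$. The objective
$$F(\mathcal X)=\tfrac1{2m}\|\mathcal A*\mathcal X-\mathcal B\|^2=\tfrac12\langle\mathcal Y,\Sigma\mathcal Y\rangle$$
is comparable to $\|\mathcal Y\|^2$. Our question concerns $\mathcal Z$, which $F$ does not see.

Each model in [1] splits a row slice into $J$ *blocks*, observed independently with probability $p\in(0,1)$.

1. (Uniform missing model) The blocks are single entries, so $J=\ell n$.
2. (Column block missing model) The blocks are $J$ groups of $\ell/J$ consecutive columns.
3. (Frontal slice missing model) The blocks are frontal slices, so $J=n$.

Let $\tilde{\mathcal A}_{i::}$ be the row slice with its missing blocks set to zero. Let $\delta_\beta$ indicate that block $\beta$ is observed. The variables $\eta_\beta=\delta_\beta/p-1$ have mean zero and variance $\tau=(1-p)/p$.

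## 2 The Solution Selected by Stochastic Gradient Descent

The mSGDT iteration is $\mathcal X^{t+1}=\mathcal P_{\mathcal W}(\mathcal X^t-\alpha_tg(\mathcal X^t))$, where $\mathcal P_{\mathcal W}$ projects onto a convex set $\mathcal W$ and
$$g(\mathcal X)=\frac1{p^2}\tilde{\mathcal A}_{i::}^T*(\tilde{\mathcal A}_{i::}*\mathcal X-p\mathcal B_{i::})-\frac{1-p}{p^2}\big(\mathcal C\circ(\tilde{\mathcal A}_{i::}^T*\tilde{\mathcal A}_{i::})\big)*\mathcal X .$$
The zero-one tensor $\mathcal C$ of [1, Proposition 1] selects exactly the products of two entries from the same block.

Let $a_\beta^*=a_{ik\beta}^*$ be the $k$th Fourier slice of $\mathcal A_{i::}$ after all entries outside $\beta$ are set to zero. Put $a=\sum_\beta a_\beta\in\mathbb C^\ell$, and let $b=b_{ik}\in\mathbb C^{1\times q}$ be the $k$th Fourier slice of $\mathcal B_{i::}$. Then
$$\widehat g_k=\frac1{p^2}\sum_{\beta\ne\gamma}\delta_\beta\delta_\gamma\,a_\beta a_\gamma^*\widehat X_k+\frac1p\sum_\beta\delta_\beta\,a_\beta(a_\beta^*\widehat X_k-b).\tag{1}$$
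We write $g(\mathcal X)=H(\mathcal X-\mathcal X_\dagger)+g_\dagger$. The operator $H$ acts on the $k$th Fourier slice by a Hermitian matrix $H_k$, and $\mathbb EH=\Sigma$, $\mathbb Eg_\dagger=0$. With complete data, $Pg=0$. With missing data, $Pg$ vanishes only on average.

Previous works contain several related ideas. Corrected Gram matrices are known to be indefinite [6], and sampling noise is known to destabilize iterations for singular systems [7]. Diffusion limits along a set of minimizers, over finite time horizons, go back to Katzenberger [8] and were developed for SGD in [9, 10]. The closest example we know is [11, Example 3], where multiplicative noise along a line of fixed points causes divergence in mean square. Heavy tails of constant-step SGD are studied in [12], and exact Lyapunov exponents for invariant ensembles in [13]. We instead determine the typical behavior of mSGDT over an infinite horizon, which second moments do not reveal.

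We work under two assumptions.

**Assumption 1.** At each iteration, a uniform row index and a mask are drawn independently of each other and of the past.

**Assumption 2.** The tensor $\mathcal C\circ(\mathcal A^T*\mathcal A)$ is invertible; that is, for each $k$ the vectors $a_{ik\beta}$ span $\mathbb C^\ell$. For each $i$ and $k$, we have $b_{ik}\ne0$, and at least two of the $a_{ik\beta}$ are nonzero.

Assumption 1 is the redrawn-mask setting of [1]. It also describes a stream of rows from a finite population, each masked once. Assumption 2 removes degenerate cases, such as directions that are never updated. In the uniform model, its first part says only that $\mathcal A$ has no zero column slice.

A *varying step size* is any positive sequence with $\alpha_t=C/\sqrt t$ for all large $t$. This includes the two-phase schedule recommended in [1].

**Definition 3 (Effective nullity).** Let $G_{ik}=\sum_\beta a_{ik\beta}a_{ik\beta}^*$ and $\Gamma_{ik}=P_kG_{ik}P_k$. With the convention $0/0=0$, set
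$$r=\min_{i,k}\frac{\operatorname{tr}\Gamma_{ik}}{\|\Gamma_{ik}\|}.$$
When $r>0$, let $\nu>0$ and $\kappa\nu$ be the smallest and largest eigenvalues among the $n$ matrices $\frac{\tau^2}m\sum_i\operatorname{tr}(\Gamma_{ik})\,G_{ik}$.

For example, if $\mathcal A$ has entries $\pm1$ and the model is uniform, then $G_{ik}=nI$, $r=\min_kN_k$ and $\kappa=\max_kN_k/r$.

**Definition 4 (Lyapunov exponent).** If $N_k\ge1$, let $W$ be a matrix Brownian motion with the covariance of the centered matrix $P_kH_kP_k$. Let $M$ solve the Itô equation $dM_s=-dW_s\,M_s$ with $M_0=P_k$. Let $\lambda_k$ be the almost sure limit of $s^{-1}\log\|M_s\|$, which is nonrandom, and let $\lambda=\max\{\lambda_k:N_k\ge1\}$.

Theorem 1 treats a large effective nullity. Theorem 2 treats every nullity for the unprojected method.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $(1-p)r\ge32$. Let $\mathcal X^0$ be arbitrary.*

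*(a) Let $\mathcal W=\{\|\mathcal X\|\le R\}$ with $R>\|\mathcal X_\dagger\|$. With a varying step size, $\mathbb EF(\mathcal X^t)\to0$ and, for $0<\rho<1$,*
$$\limsup_{t\to\infty}\ \mathbb P\big(\|\mathcal X^t\|\le\rho R\big)\le80\,\kappa\,\rho^{(1-p)r/16}.$$
*For a constant step size $\alpha$, this bound holds after a further $\limsup_{\alpha\to0}$.*

*(b) Without projection, for every sufficiently small constant step size $\alpha$,*
$$\liminf_{t\to\infty}\ t^{-1}\log\|\mathcal X^t\|\ge\nu\alpha^2/4\quad\text{almost surely}.$$

The bound in (a) does not involve $R$. However large the ball is, the iterates eventually lie near its boundary with high probability, provided that $(1-p)r$ is large compared with $\log(80\kappa)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $N_k\ge1$ for some $k$. Run mSGDT without projection, with a varying step size, from any $\mathcal X^0$.*

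*(a) If $\lambda>0$, then almost surely*
$$\lim_{t\to\infty}\frac{\log\|\mathcal X^t\|}{\log t}=\lambda C^2,\qquad\limsup_{t\to\infty}\frac{\log F(\mathcal X^t)}{\log t}=2\lambda C^2-\frac12 .$$

*(b) If $\lambda<0$, then $F(\mathcal X^t)\le t^{-1/2+o(1)}$ almost surely, and $\mathcal X^t$ converges in law to a random solution $\mathcal X_\infty$. The limit law does not depend on $\mathcal X^0$ or $C$, and $\mathbb E\|\mathcal X_\infty\|=\infty$.*

*(c) If $N_k\le1$ for all $k$, then $\lambda<0$, and each singular Fourier slice has a Cauchy law. Precisely, if $v$ is a unit null vector of $\widehat A_k$, then*
$$\widehat X_{\infty,k}\overset d=\widehat X_{\dagger,k}+v\,\big(\zeta_0+\xi/|\omega|\big).$$
*Here $\zeta_0$ is a fixed row vector, $\xi$ is a centered Gaussian row vector with nonzero covariance, and $\omega$ is an independent standard normal variable.*

By (a), the projection in [1, Theorem 1] cannot be dropped. Without it, the residual tends to zero if $\lambda C^2<1/4$ and is unbounded if $\lambda C^2>1/4$.

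The following corollary makes the hypotheses explicit for two families. It follows from Proposition 1.

**Corollary 3.** *(a) Let $\mathcal A$ and $\mathcal X_\star$ have independent standard Gaussian entries, with $\ell/4\le m\le\ell/2$ and $\mathcal B=\mathcal A*\mathcal X_\star$. Under any of the three models, put $r_0=\min(\ell,J)/\log(\ell n)$. There is an absolute constant $K_0$ such that, if $(1-p)r_0\ge K_0$, then with probability at least $1-1/(\ell n)$ Theorem 1 applies with $r\ge32r_0/K_0$ and $\kappa\le K_0$.*

*(b) In Theorem 2, let $\mathcal A$ have entries $\pm1$, let the model be uniform, and let $n>|3p-2|/(1-p)$. Put $N_k^{\rm crit}=3$ at real frequencies and $N_k^{\rm crit}=2$ at complex ones. If $N_k>N_k^{\rm crit}$ for some $k$, the iterates escape to infinity. If $N_k<N_k^{\rm crit}$ for all $k$, they converge in law.*

## 3 Convergence and Divergence Proofs

Theorem 1 rests on the fact that the noise $Pg$ is spread over many directions. Put $D(\mathcal X)=\mathbb E\|Pg(\mathcal X)\|^2$ and $d=(1-p)r/6$. Lemma 1 shows that no direction carries more than a fraction $1/d$ of $D$. We also use Taylor's inequality: for each integer $j\ge1$,
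$$\|y+h\|^{2j}\le\|y\|^{2j}+2j\|y\|^{2j-2}\operatorname{Re}\langle y,h\rangle+K\big(\|y\|^{2j-2}\|h\|^2+\|h\|^{2j}\big).\tag{2}$$

**Proof of Theorem 1(a).** *Step 1: the iterates approach the solution set.* Let $\Delta$ be the distance from $\mathcal X\in\mathcal W$ to the solutions in $\mathcal W$. We have $\|\mathcal X_\dagger+\mathcal Z\|\le R+\|\mathcal Y\|$. By convexity, $\mathcal X_\dagger+(1-h)\mathcal Z\in\mathcal W$ for $h=\|\mathcal Y\|/(R+\|\mathcal Y\|-\|\mathcal X_\dagger\|)$. Hence $\|\mathcal Y\|\le\Delta\le K\|\mathcal Y\|$.

For the nearest such solution $\mathcal X^\circ$, this gives $\mathbb E\langle\mathcal X-\mathcal X^\circ,g\rangle=\langle\mathcal Y,\Sigma\mathcal Y\rangle\ge c\Delta^2$. The projection is nonexpansive and $g$ is bounded on $\mathcal W$. So (2) and Young's inequality give
$$\mathbb E\Delta_{t+1}^4\le(1-c\alpha_t)\,\mathbb E\Delta_t^4+K\alpha_t^3 .$$
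For either schedule, it follows that $\mathbb E\|\mathcal Y^t\|^4\le K\alpha_t^2$ for large $t$.

*Step 2: a test function.* Let $\theta=d/16$. Since $d\ge16/3$, we have $\theta+1\le d/4$. As functions of $\mathcal Z$, define
$$V=\|\mathcal X_\dagger\|^2+\|\mathcal Z\|^2,\qquad\phi=(R^2/V)^\theta,\qquad y=(\phi-2)_+,\qquad f=y^3 .$$
Because $\mathcal X_\dagger\ne0$, the function $f$ has a Lipschitz Hessian. Let $\zeta=Pg(\mathcal X_\dagger+\mathcal Z)$, $D=\mathbb E\|\zeta\|^2$ and $\mathscr Lf=\frac12\mathbb E\,\nabla^2f[\zeta,\zeta]$. By Lemma 1(a),
$$\mathscr L\phi=\theta\phi\Big(-\frac DV+2(\theta+1)\frac{\mathbb E\langle\mathcal Z,\zeta\rangle^2}{V^2}\Big)\le-\frac{\theta\phi D}{2V},\qquad\mathbb E\langle\nabla\phi,\zeta\rangle^2\le\frac{\theta\phi^2D}{4V}.$$
Using $8y-y^3\le9$ for $y\geq 0$, we get
$$\mathscr Lf=3y^2\mathscr L\phi+3y\,\mathbb E\langle\nabla\phi,\zeta\rangle^2\le\frac{3\theta D}V\Big(y-\frac{y^3}4\Big)\le\frac{3\theta D}{8V}(9-f).$$
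Lemma 1(b) gives $\frac{15}{16}\nu\le D/V\le\frac{33}{32}\kappa\nu$. Therefore $\mathscr Lf\le c_0(10\kappa-f)$ for a constant $c_0>0$.

*Step 3: the iteration.* Since $\mathbb EPg=0$, the unprojected step changes $f$ in conditional mean by $\alpha_t^2\mathscr Lf+O(\alpha_t^2\|\mathcal Y^t\|+\alpha_t^3)$.

The projection changes $f$ by at most $K\alpha_t$. If it is active, then $\sqrt V\ge R-\|\mathcal Y^t\|-K\alpha_t$ both before and after it acts. For small $\alpha_t$, then, $f$ vanishes at both points unless $\|\mathcal Y^t\|\ge c$. By Step 1, that event has probability $O(\alpha_t^2)$. Thus
$$\mathbb Ef_{t+1}\le\mathbb Ef_t+c_0\alpha_t^2\,(10\kappa-\mathbb Ef_t)+K\alpha_t^{5/2}.$$
Since $\sum\alpha_t^2=\infty$, we obtain $\limsup\mathbb Ef_t\le11\kappa$ for a varying or small constant step size. Minkowski's inequality then gives
$$\limsup\mathbb E\phi_t^3\le\big(2+(11\kappa)^{1/3}\big)^3\le80\kappa .$$
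By Markov's inequality, $\limsup\mathbb P(\sqrt{V_t}\le\rho R)\le80\kappa\rho^{6\theta}$, and $6\theta=(1-p)r/16$. Finally $\sqrt{V_t}\le\|\mathcal X^t\|+\|\mathcal Y^t\|$, so Step 1 and continuity of the bound in $\rho$ finish the proof. ∎

**Proof of Theorem 1(b).** Now let $\varepsilon=\alpha^{3/2}$, $V=\|\mathcal X_\dagger\|^2+\|\mathcal Z\|^2+\varepsilon\|\mathcal Y\|^2$ and $D=D(\mathcal X)$. By Lemma 1(b), $\|g\|^2+\|\mathcal Y\|^2\le KD$ and $cV\le D\le KV/\varepsilon$. One step multiplies $V$ by $1+x$, where
$$x=-\frac{2\alpha\langle\mathcal Z,Pg\rangle}V-\frac{2\alpha\varepsilon\langle\mathcal Y,g\rangle}V+\frac{\alpha^2(\|Pg\|^2+\varepsilon\|P^\perp g\|^2)}V .$$
Put $h=\alpha^2D/V\le K\sqrt\alpha$. The three terms are bounded by $K\sqrt h$, $K\sqrt{\varepsilon h}$ and $Kh$, so $|x|\le K\alpha^{1/4}$. Their conditional means are $0$, at least $-K\sqrt\alpha\,h$, and at least $h$. By Lemma 1(a), the first has second moment at most $4h/d$. Hence
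$$\mathbb E\log(1+x)\ge\mathbb E\big[x-\tfrac12x^2-|x|^3\big]\ge h\big(1-2/d-K\alpha^{1/4}\big)\ge0.6\,h$$
for small $\alpha$.

The increments of $\log V_t$ are bounded, so its martingale part is $o(t)$ almost surely. Since $D/V\ge c$, we get $V_t\to\infty$. Then $V_t\le(1+o(1))\|\mathcal X^t\|^2$, so $\liminf D/V\ge\frac{15}{16}\nu$. Thus $\liminf t^{-1}\log V_t\ge\nu\alpha^2/2$, which proves the claim. ∎

Theorem 2 needs a comparison with a diffusion over an infinite horizon. Let $\mathcal E^t=\mathcal X^t-\mathcal X_\dagger$. Each step multiplies $(\mathcal E^t,1)$ by $I-\alpha_t\bar H$, where
$$\bar H=\begin{pmatrix}H&g_\dagger\\0&0\end{pmatrix},\qquad\mathbb E\bar H=\Sigma\oplus0 .$$
Lemmas 3 and 4 apply to $\bar H$. The limit process is $\left(\begin{smallmatrix}M_s&Z_s\\0&1\end{smallmatrix}\right)$, where
$$dM_s=-dW_s\,M_s,\qquad dZ_s=-dW_s\,Z_s-dU_s,\qquad M_0=P,\quad Z_0=0,\tag{3}$$
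and $(W,U)$ is a Brownian motion with the covariance of $(PHP,Pg_\dagger)$. The top exponent of $M_s$ is $\lambda$. That of a block triangular product is the largest among its diagonal blocks [14], which here is $\lambda_+=\max(\lambda,0)$. By Lemma 4, almost surely
$$\|\mathcal E^t\|\le t^{\lambda_+C^2+o(1)},\qquad\|\mathcal Y^t\|\le t^{\lambda_+C^2-1/4+o(1)}.\tag{4}$$

**Proof of Theorem 2(a).** It remains to match (4) from below. Choose $k$ with $\lambda_k=\lambda$, and $y\in\mathbb C^q$ with $b_{ik}y\ne0$ for all $i$. The vector $(\widehat E^t_ky,1)$ obeys its own recursion of the same form, with top exponent $\lambda$.

Let $\Omega$ be the event that this vector has norm $t^{\lambda C^2+o(1)}$. By Lemma 4, $\Omega$ occurs if the vector lies outside the proper subspace $S_{t+2}$ at some large time $t+2$. This subspace is independent of the first $t+2$ steps. By Lemma 2(c), some outcome of the two steps after time $t$ avoids it. Each outcome has probability at least $c$, so the conditional probability of $\Omega$ given the first $t$ steps is at least $c$. Lévy's zero-one law gives $\mathbb P(\Omega)=1$. With (4), this proves the first claim.

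For the second, Lemma 2(b) shows that $P^\perp g(\mathcal X)$ has variance at least $c\|\mathcal Z\|^2-K(1+\|\mathcal Y\|^2)$. Condition on the past at time $t_0=2^j$. Since $\mathcal Z^t$ is a martingale, for $t\ge t_0$ we have
$$\mathbb E\|\mathcal Y^{t+1}\|^2\ge(1-K\alpha_t)\,\mathbb E\|\mathcal Y^t\|^2+\alpha_t^2\big(c\|\mathcal Z^{t_0}\|^2-K\big).$$
By (4) and the first claim, $\|\mathcal Z^{t_0}\|$ eventually exceeds both $\|\mathcal Y^{t_0}\|$ and any fixed constant. In that case, the last display and Lemma 3 give
$$\mathbb E\|\mathcal Y^{2t_0}\|^2\ge c\,\alpha_{t_0}\|\mathcal Z^{t_0}\|^2,\qquad\mathbb E\|\mathcal Y^{2t_0}\|^4\le K\alpha_{t_0}^2\|\mathcal Z^{t_0}\|^4 .$$
By the Paley–Zygmund inequality and the conditional Borel–Cantelli lemma, $\|\mathcal Y^{2t_0}\|^2\ge c\,\alpha_{t_0}\|\mathcal Z^{t_0}\|^2$ for infinitely many $j$. This matches (4). ∎

**Proof of Theorem 2(b).** The residual bound is (4). Choose $s$ with $\mathbb E\log\|M_s\|<0$, and then $\theta\in(0,1)$ with $\mathbb E\|M_s\|^\theta<1$. By submultiplicativity, $\mathbb E\|M_S\|^\theta\to0$ as $S\to\infty$.

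Over a time window $[t_0,t_1)$, write $\mathcal E^{t_1}=\Phi\mathcal E^{t_0}+\Xi$, with $(\Phi,\Xi)$ independent of $\mathcal E^{t_0}$. Cut time into windows with $\sum\alpha_t^2=s+o(1)$. On late windows, Lemma 3 gives $\mathbb E\|\Phi\|^\theta\le1-c$ and $\mathbb E\|\Xi\|^\theta\le K$. Its moment bound also covers partial windows, so $\sup_t\mathbb E\|\mathcal E^t\|^\theta<\infty$.

Now fix $S$, and use a window ending at $t_1$ with $\sum\alpha_t^2\to S$. As $t_1\to\infty$, Lemma 3 gives
$$\Xi\Rightarrow Z_S,\qquad\limsup\mathbb E\|\Phi\mathcal E^{t_0}\|^\theta\le K\,\mathbb E\|M_S\|^\theta .$$
Thus the Prokhorov distance $\pi$ between laws satisfies $\limsup_t\pi(\mathcal E^t,Z_S)\to0$ as $S\to\infty$. The laws of $Z_S$ therefore form a Cauchy family for $\pi$, and $\mathcal E^t$ converges in law to their limit. The limit depends only on (3), lies in the null space, and is invariant for the equation for $Z$.

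If it had a finite mean, the stationary solution $Z$ would be a martingale with constant law. Strict Jensen's inequality for $\sqrt{1+\|z\|^2}$ would then force $Z_s=Z_0$. But the quadratic variation of $Z$ grows at rate $D(\mathcal X_\dagger+Z_s)$, which is positive by Lemma 2(a). ∎

**Proof of Theorem 2(c).** The variable $h=v^*H_kv$ is real and centered. A mask showing only block $\beta$ gives $h=|a_\beta^*v|^2/p$, so $\sigma^2=\mathbb Eh^2>0$ by Assumption 2. On this slice, $M_s=\exp(-w_s-\sigma^2s/2)$ for a scalar Brownian motion $w$ of variance $\sigma^2$. Hence $\lambda_k=-\sigma^2/2<0$.

At the solution $\widehat X_{\dagger,k}+v\zeta$, the noise $v^*\widehat g_k$ is $h\zeta$ plus a term free of $\zeta$. Regressing that term on $h$, write the noise as $h(\zeta-\zeta_0)+g'$ with $\mathbb E[hg']=0$. By Lemma 2(a), $g'$ is not identically zero. Equation (3) gives
$$\zeta_s-\zeta_0=-M_s\zeta_0-\int_0^sM_sM_{s'}^{-1}\,dU'_{s'}$$
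for the coefficient $\zeta_s$ of $Z_s$ at time $s>0$. Here $U'$ has the covariance of $g'$ and is independent of $w$.

The first term tends to zero. Given $w$, the integral is Gaussian, with covariance $\operatorname{Cov}(g')\int_0^s(M_s/M_{s'})^2ds'$. By time reversal, the scalar factor has the law of $\int_0^sM_{s'}^2\,ds'$. Dufresne's identity [15] states that $\int_0^\infty e^{2B_s-s}ds\overset d=\omega^{-2}$ for a standard Brownian motion $B$. So the factor converges in law to $(\sigma\omega)^{-2}$. The claim follows, with $\operatorname{Cov}(\xi)=\operatorname{Cov}(g')/\sigma^2$. ∎

To deduce Corollary 3, we evaluate $r$, $\kappa$ and $\lambda_k$.

**Proposition 1.** *(a) In the setting of Corollary 3(a), Assumption 2 and the bounds on $r$ and $\kappa$ hold with the stated probability.*

*(b) If $\mathcal A$ has entries $\pm1$, the model is uniform, and $N_k\ge1$, then*
$$\Big|\frac{2\lambda_k}{\tau^2n^2}-\big(N_k-N_k^{\rm crit}\big)\Big|\le\frac{|3p-2|}{(1-p)\,n}.$$

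**Proof.** (a) Here $c,K$ are absolute, and $L=\log(\ell n)$. Standard chi-squared and Wishart tail bounds give the following for all $i,k$, with failure probability at most $(\ell n)^{-2}$.

1. (Uniform) $G_{ik}$ is diagonal with $\chi_n^2$ entries, so $\|G_{ik}\|\le K(n+L)$.
2. (Column block) The $a_\beta$ have disjoint supports, so $\|G_{ik}\|\le Kn(\ell/J+L)$.
3. (Frontal slice) $G_{ik}$ is Wishart with $n$ degrees of freedom, so $\|G_{ik}\|\le K(\ell+n)$.

In each case $\|G_{ik}\|\le K\ell n/r_0$ and $\operatorname{tr}G_{ik}\asymp\ell n$. Moreover, $\sum_iG_{ik}$ is block diagonal with scaled Wishart blocks of size $1$, $\ell/J$ or $\ell$, having $mn$, $m$ or $mn$ degrees of freedom respectively. For large $K_0$, the same bounds put its eigenvalues in $[mn/2,2mn]$.

Given row slice $i$, the kernel of $\widehat A_k$ is a uniformly random subspace of $a^\perp$ of dimension $\ell-m\ge\ell/2$, real or complex according to $k$. It captures a quarter of the squared norm of any fixed vector in $a^\perp$, except with probability $e^{-c\ell}$. A union bound over $i,k,\beta$ gives
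$$\operatorname{tr}\Gamma_{ik}\ge\tfrac14\big(\operatorname{tr}G_{ik}-\|G_{ik}\|\big)\ge c\,\ell n .$$
Hence $r\ge cr_0$ and $\kappa\le K$. The rest of Assumption 2 holds almost surely.

(b) We use Khasminskii's method [16]. By Itô's formula, $\log\|M_sx\|$ has a martingale part whose quadratic variation grows at a bounded rate. Its drift is
$$\psi(v)=\tfrac12\mathbb E\|P_kH_kv\|^2-\mathbb E(v^*H_kv)^2,\qquad v=M_sx/\|M_sx\| .$$
So $\lambda_k$ lies between the extremes of $\psi$ over unit null vectors. At real frequencies, it suffices to consider real $v$.

Let $\chi=1$ at real frequencies and $\chi=0$ otherwise. Apply (6) from the Appendix with $e=0$ and $e_\beta=a_\beta^*v$. Then $T=nN_k$, $S=n$ and $\sum_\beta u_\beta\bar e_\beta=n\chi v$, so
$$\mathbb E\|P_kH_kv\|^2=\tau^2n^2(N_k+\chi)+n(\tau-2\tau^2)\sum_j(P_k)_{jj}|v_j|^2 .$$
The same computation, with $\bar e_\beta$ in place of $u_\beta$, gives
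$$\mathbb E(v^*H_kv)^2=\tau^2n^2(1+\chi)+n(\tau-2\tau^2)\sum_j|v_j|^4 .$$
Since $|v_j|^2\le(P_k)_{jj}\le1$, we get $|2\psi-\tau^2n^2(N_k-2-\chi)|\le n|\tau-2\tau^2|$. Divide by $\tau^2n^2$. ∎

## 4 Examples

Both examples use $n=q=1$, $\ell=2$ and the uniform model.

### 4.1 A Single Equation

Consider $x_1+x_2=1$. With complete data, SGD started at zero converges to $(\frac12,\frac12)$. With missing data, take $v=(1,-1)/\sqrt2$ in the proof of Theorem 2(c). Then
$$h=-\tfrac12(\eta_1+\eta_2)-\eta_1\eta_2,\qquad g'=\frac{\eta_2-\eta_1}{2\sqrt2},\qquad\zeta_0=0 .$$
Hence $x_1^t+x_2^t\to1$ almost surely, while $x_1^t-x_2^t$ converges in law to a centered Cauchy variable of scale $\sqrt{p/(2-p)}$. The scale tends to $1$ as $p\to1$, so an arbitrarily small missing rate changes the limit completely.

### 4.2 A Nearly Singular System

Fix $0<\alpha\le1$. Let $A$ have $m-1\geq1$ rows equal to $(1,1)$ and one row equal to $(1,-1)$. Let the unique solution be $(1,-1)$, and run the unprojected method from zero with step size $\alpha$.

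Put $z=x_1-x_2$. The next value of $z$ has conditional mean $(1-2\alpha/m)z+4\alpha/m$, so $\mathbb Ez_t\ge0$. The update also contains the term $\pm\alpha\eta_1\eta_2z$, which is orthogonal to all the others. Therefore
$$\mathbb Ez_{t+1}^2\ge\big(1-4\alpha/m+\alpha^2\tau^2\big)\,\mathbb Ez_t^2+(4\alpha/m)^2 .$$
For $m>4/(\alpha\tau^2)$, the mean squared error grows exponentially. That of the averages $\bar x^t$ is unbounded as well, since $x^t=(t+1)\bar x^t-t\bar x^{t-1}$.

Here $F$ is strongly convex, and $g$ is $2/p^2$-Lipschitz for every $m$. Yet Theorem 4 of [3] asserts that the excess risk of the averages is $O(1/t)$ whenever $\alpha\le p^2/4$. Theorem 2 of [2] asserts, for $\alpha<p^2/2$, an error bound that is uniform in $t$ and in the domain; on a large enough ball, the projection is inactive up to any given time. Thus neither statement holds as written (we use the arXiv numbering).

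The difficulty is that $g$ need not be co-coercive. For the fully observed row $(1,1)$, the matrix $H$ has the negative eigenvalue $1/p-1/p^2$. The bounds in [1] grow with the radius of $\mathcal W$, and this example does not contradict them.

## 5 Conclusion

We showed that making SGD unbiased under missing data destroys its preference for small solutions. With a large effective nullity, mSGDT approaches the largest solutions in its ball. Without a projection, it either escapes to infinity or samples a heavy-tailed law on the solution set, according to the sign of $\lambda$. These effects unfold on the time scale $\sum\alpha_t^2$, so they are slow when $C$ is small.

Some cases remain open. For $\lambda=0$ we have only the upper bounds (4). We have not identified the limit of the projected method when the effective nullity is small, and we have not treated repeated passes over one fixed mask.

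## 6 Appendix

Lemma 1 bounds the noise in the null space, and Lemma 2 shows that the noise is nondegenerate. Lemma 3 compares a window of steps with a diffusion. Lemma 4 transfers the growth rate of that diffusion to the iteration.

We begin with a variance computation. Fix $i$ and $k$, and put
$$u_\beta=P_ka_\beta,\quad e_\beta=a_\beta^*\widehat X_k,\quad e=a^*\widehat X_k-b,\quad T=\sum_\beta\|u_\beta\|^2,\quad S=\sum_\beta\|e_\beta\|^2 .$$
Since $\sum_\beta u_\beta=0$, substituting $\delta_\beta=p(1+\eta_\beta)$ in (1) gives
$$P_k\widehat g_k=\sum_\beta\eta_\beta u_\beta(e-e_\beta)+\sum_{\beta<\gamma}\eta_\beta\eta_\gamma(u_\beta e_\gamma+u_\gamma e_\beta).\tag{5}$$
The monomials in $\eta$ are orthogonal. So the mean of $\|P_k\widehat g_k\|_F^2$ over the mask is $D_1+D_2$, where
$$D_1=\tau\sum_\beta\|u_\beta\|^2\|e-e_\beta\|^2,\qquad D_2=\tau^2\Big(TS+\Big\|\sum_\beta u_\beta\bar e_\beta\Big\|_F^2-2\sum_\beta\|u_\beta\|^2\|e_\beta\|^2\Big).\tag{6}$$

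**Lemma 1.** *Under the hypotheses of Theorem 1, the following hold for all tensors $\mathcal X$ and $\mathcal Q$.*

*(a) $\mathbb E\langle\mathcal Q,Pg(\mathcal X)\rangle^2\le\|\mathcal Q\|^2D(\mathcal X)/d$.*

*(b) $D(\mathcal X)\ge\frac{15}{16}\nu\|\mathcal X\|^2$ and $D(\mathcal X)\ge c(1+\|\mathcal X\|^2)$. If $\mathcal X$ is a solution, then $D(\mathcal X)\le\frac{33}{32}\kappa\nu\|\mathcal X\|^2$.*

**Proof.** The matrix with columns $u_\beta$ has squared operator norm $\|\Gamma_{ik}\|\le T/r$. Hence
$$(1-2/r)\,\tau^2TS\le D_2\le(1+1/r)\,\tau^2TS .$$
At a solution, $e=0$ and $D_1\le\tau TS/r$. Since $1+1/\tau=1/(1-p)$, we then have $D_1+D_2\le\frac{33}{32}\tau^2TS$.

The average of $\tau^2TS$ over $i$ and $k$ lies between $\nu\|\mathcal X\|^2$ and $\kappa\nu\|\mathcal X\|^2$. Also, $D$ is continuous, and $D(0)>0$ because $D_1=\tau T\|b\|^2$ there. This proves (b).

For (a), note that $\sum_\beta\|u_\beta^*\widehat Q_k\|^2\le(T/r)\|\widehat Q_k\|_F^2$. Averaging (5) over the mask gives
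$$\mathbb E\big|\operatorname{tr}(\widehat Q_k^*P_k\widehat g_k)\big|^2\le\frac Tr\|\widehat Q_k\|_F^2\,\big(2\tau\|e\|^2+2\tau S+2\tau^2S\big).$$
From $\|e\|^2\le2\|e-e_\beta\|^2+2\|e_\beta\|^2$ we get $\tau T\|e\|^2\le2D_1+2\tau TS/r$. The right side above is therefore at most
$$\frac{\|\widehat Q_k\|_F^2}r\Big(4D_1+\frac{3\tau^2TS}{1-p}\Big)\le\frac{\|\widehat Q_k\|_F^2}{d}\,(D_1+D_2).$$
Sum over $k$ using the Minkowski and Cauchy–Schwarz inequalities, and then average over $i$. ∎

An *outcome* is a row index together with a mask. There are finitely many outcomes, and each has positive probability.

**Lemma 2.** *Suppose that Assumption 2 holds, and fix $k$.*

*(a) If $\mathcal X$ is a solution and $0\ne w\in\ker\widehat A_k$, then $w^*\widehat g_k\ne0$ for some outcome.*

*(b) If $0\ne z\in\ker\widehat A_k$, then $P_k^\perp H_kz\ne0$ for some outcome.*

*(c) Let $y\in\mathbb C^q$ satisfy $b_{ik}y\ne0$ for all $i$. From any state, the possible values of $\widehat X_ky$ after two unprojected steps lie in no proper complex affine subspace of $\mathbb C^\ell$.*

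**Proof.** Suppose that $w\ne0$ and $w^*\widehat g_k=0$ for all outcomes. Choose a row for which the numbers $c_\beta=w^*a_\beta$ are not all zero. By (1), masks showing one or two blocks give $c_\beta(e_\beta-b)=0$ and $c_\beta e_\gamma+c_\gamma e_\beta=0$ for $\beta\neq\gamma$. Consequently,
$$e_\beta=b\ \text{ if }c_\beta\ne0,\qquad e_\beta=0\ \text{ if }c_\beta=0 .\tag{7}$$

(a) Here $\sum c_\beta=0$, so at least two $c_\beta$ are nonzero. Then (7) contradicts $\sum e_\beta=b\ne0$.

(b) Suppose otherwise, and choose a row and block with $a_\beta^*z\ne0$. The mask $\{\beta\}$ gives $P_k^\perp a_\beta=0$. The masks $\{\beta,\gamma\}$ then give $P_k^\perp a_\gamma=0$ for all $\gamma$. So $a=P_k^\perp a=0$, which contradicts $b\ne0$.

(c) The vector $x=\widehat X_ky$ follows (1) with nonzero scalar right-hand sides, which we again call $b$. Suppose that $w^*x$ after two steps is the same for all outcomes, with $w\neq0$. The empty mask gives a zero update. So (7) holds, for the chosen row, at the initial state and at every state reachable in one step.

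The first update is therefore always orthogonal to every $a_\beta$ of that row. If it uses that row, it lies in their span and so vanishes. Single-block masks now give $a_\beta^*x=b$ whenever $a_\beta\ne0$, while averaging over masks gives $a^*x=b$. This is impossible with two nonzero blocks. ∎

In the last two lemmas, $H$ is any bounded random square matrix whose mean $\Sigma$ is Hermitian, positive semidefinite and singular, and $P$ projects onto $\ker\Sigma$. Let $dM_s=-dW_s\,M_s$ with $M_0=P$, where $W$ has the covariance of $PHP$. For independent copies $H^{(t)}$ of $H$, put
$$\Phi(t_1,t_0)=(I-\alpha_{t_1-1}H^{(t_1-1)})\cdots(I-\alpha_{t_0}H^{(t_0)}).$$

**Lemma 3.** *Fix $L\ge1$ and an integer $j\ge1$. Suppose that $\alpha/L\le\alpha_t\le\alpha\le1$ on $[t_0,t_1)$, and that $s=\sum_{t_0\le t<t_1}\alpha_t^2\le L$. Then $\Phi=\Phi(t_1,t_0)$ satisfies $\mathbb E\|\Phi\|^{2j}\le K$. If also $s\ge1/L$, then*
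$$\mathbb E\|P^\perp\Phi\|^{2j}\le K\alpha^j,\qquad\pi(\Phi,M_s)\le K\alpha^{1/8}.$$

**Proof.** We may assume that $\alpha$ is small, since otherwise the number of steps is bounded. Fix a unit vector $x$, and let $x_t=\Phi(t,t_0)x$ and $y_t=P^\perp x_t$. By (2), $\mathbb E\|x_{t+1}\|^{2j}\le(1+K\alpha_t^2)\,\mathbb E\|x_t\|^{2j}$, which proves the first bound.

The matrix $\Sigma$ is positive definite on the range of $P^\perp$. So (2) and Young's inequality give $\mathbb E\|y_{t+1}\|^{2j}\le(1-c\alpha)\,\mathbb E\|y_t\|^{2j}+K\alpha^{j+1}$, and hence
$$\mathbb E\|y_t\|^{2j}\le e^{-c\alpha(t-t_0)}+K\alpha^j .$$
Since $t_1-t_0\ge1/(L\alpha^2)$, the second bound follows.

Let $\Psi(t,t_0)$ be the product of the factors $P-\alpha_tPH^{(t)}P$, with empty product $P$. The difference $w_t=Px_t-\Psi(t,t_0)x$ has increments $-\alpha_tPH^{(t)}(w_t+y_t)$, which are conditionally centered. Hence $\mathbb E\|w_{t_1}\|^2\le K\alpha^2\sum_t\mathbb E\|y_t\|^2\le K\alpha$, and so $\mathbb E\|\Phi-\Psi\|^2\le K\alpha$.

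Now $M_s$ is a product of independent factors distributed as $M_{\alpha_t^2}$. Each has mean $P$, centered third moment $O(\alpha^3)$, and covariance within $O(\alpha^3)$ of that of the corresponding factor of $\Psi$. All partial products have bounded moments. Replacing the factors one at a time, as in Lindeberg's method, changes $\mathbb Ef$ by at most $K\|f\|_{C^3}\alpha^3$ per factor. Thus
$$|\mathbb Ef(\Phi)-\mathbb Ef(M_s)|\le K\|f\|_{C^3}\sqrt\alpha .$$
Apply this to indicators smoothed at scale $\alpha^{1/8}$, for which $\|f\|_{C^3}\le K\alpha^{-3/8}$. ∎

The next lemma uses the idea, found in [17], that exponentially decaying perturbations preserve Lyapunov exponents.

**Lemma 4.** *Take a varying step size, and let $\bar\lambda$ be the top exponent of $M_s$. Almost surely,*
$$\|\Phi(t,0)\|\le t^{\bar\lambda C^2+o(1)},\qquad\|P^\perp\Phi(t,0)\|\le t^{\bar\lambda C^2-1/4+o(1)}.$$
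*Suppose also that $\alpha_t\|H\|<1$ for all $t\ge t_0$ and all values of $H$. Then almost surely*
$$S_{t_0}=\Big\{x:\limsup_{t\to\infty}\frac{\log\|\Phi(t,t_0)x\|}{\log t}<\bar\lambda C^2\Big\}$$
*is a proper subspace, and $\|\Phi(t,t_0)x\|=t^{\bar\lambda C^2+o(1)}$ for every $x\notin S_{t_0}$.*

**Proof.** By Lemma 3 with large moments and the Borel–Cantelli lemma, almost surely
$$\max_{t\le t'\le2t}\|\Phi(t',t)\|\le t^{o(1)},\qquad\|P^\perp\Phi(t,\lceil t/2\rceil)\|\le t^{-1/4+o(1)}.$$
It therefore suffices to prove the claims about $\Phi$ at the times $2^j$.

The matrices $\Phi_j=\Phi(2^{j+1},2^j)$ are independent, and their windows have $\sum\alpha_t^2=C^2\log2+O(2^{-j})$. Also $\mathbb E\|M_s-M_{s'}\|^2\le K|s-s'|$ on bounded intervals. So Lemma 3 gives $\pi(\Phi_j,M_{C^2\log2})\le K2^{-j/16}$. By Strassen's theorem [18], laws at Prokhorov distance below $\varepsilon$ can be coupled to be within $\varepsilon$ with probability at least $1-\varepsilon$. Hence, on an enlarged probability space, there are independent copies $M^{(j)}$ of $M_{C^2\log2}$ such that almost surely
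$$\|\Phi_j-M^{(j)}\|\le K2^{-j/16}\quad\text{for all large }j .$$

On the range of $P$, the $M^{(j)}$ are invertible, and they and their inverses have all moments. Their top exponent is $\Lambda=\bar\lambda C^2\log2$. Let $\Lambda'<\Lambda$ be a finite upper bound for the other exponents, and fix a small $\varepsilon>0$.

The multiplicative ergodic theorem with Lyapunov norms [19, §3.4 and §4.3] provides splittings $E_j\oplus F_j$, respected by the $M^{(j)}$, and norms $|\cdot|_j$. We include $\ker P$ in $F_j$, and take $|x|_j$ to be the larger of the norms of the two components. Then:

- $|\cdot|_j$ is comparable to $\|\cdot\|$ within a random constant times $e^{\varepsilon j}$;
- on $E_j$, the map $M^{(j)}$ multiplies norms by a factor in $[e^{\Lambda-\varepsilon},e^{\Lambda+\varepsilon}]$;
- on $F_j$, it multiplies norms by at most $e^{\Lambda'+\varepsilon}$.

For small $\varepsilon$, the difference $\Phi_j-M^{(j)}$ tends to zero in these norms. For all large $j$, then, $\Phi_j$ expands every vector by at most $e^{\Lambda+2\varepsilon}$. It also preserves the cone in which the $E_j$ component is the larger one, and expands vectors in that cone by at least $e^{\Lambda-2\varepsilon}$. An orbit that stays outside the cone expands by at most $e^{\Lambda'+2\varepsilon}$ per step.

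Let $\varepsilon\to0$ along a sequence. Every orbit then has either exponent exactly $\Lambda$ or upper exponent at most $\Lambda'$. Orbits of the first kind exist from time $t_0$, because all later factors are invertible. ∎
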